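# The Number of Sign Tests in Polynomial Optimization over a Real Algebraic Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f,f_1,\dots,f_s$ have degree at most $D$ in $n$ variables, and let $f^\star$ be the infimum of $f$ on the real solutions of $f_1=\dots=f_s=0$. Exact algorithms for this problem, such as that of Greuet and Safey El Din, use arithmetic operations and sign tests. We study how far the number of sign tests can be lowered when arithmetic is free.

Let $N=(s+1)\binom{n+D}{n}$ be the number of input coefficients. We prove that $N+O(\log N)$ tests suffice to find the sign of $f^\star$ and to decide whether it is finite and reached. More generally, that many polynomial sign tests decide membership in any semi-algebraic subset of $\mathbb R^N$ defined over $\mathbb Q$, whatever its degree. These upper bounds are non-uniform and do not control the arithmetic cost.

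For even $D\ge4$ we prove matching lower bounds on regular inputs. If $0\le s<n$, a deterministic algorithm needs $(1-56/n)N$ tests to decide whether $f^\star\ge0$. If $1\le s<n$ and error probability $1/3$ is allowed, the optimal number is $\Theta(N)$ for deciding whether $f^\star\geq 0$ or whether $f^\star$ is reached, and $\Theta(nN/(n+D))$ for deciding whether $f^\star>-\infty$. The implied constants are absolute.

## 1. Introduction

Let $f$ and $\mathbf F=(f_1,\dots,f_s)$ be polynomials of degree at most $D$ in $X_1,\dots,X_n$. Write $V\subset\mathbb C^n$ for the zero set of $\mathbf F$ and $f^\star$ for the infimum of $f$ on $V\cap\mathbb R^n$, with $\inf\varnothing=+\infty$. An exact solution of the optimization problem answers three questions:

- **Sign:** is $f^\star\ge0$?
- **Reached:** is $f^\star$ a value of $f$ on $V\cap\mathbb R^n$?
- **Bounded:** is $f^\star>-\infty$?

We ask how many sign tests each of them requires.

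**Motivation and prior work.** Greuet and Safey El Din [13] solve the optimization problem under an assumption $\mathbf R$: the ideal $\langle\mathbf F\rangle$ is radical, and $V$ is equidimensional of positive dimension with finitely many singular points. Their algorithm is probabilistic. It charges one unit for each arithmetic operation and each sign evaluation, and its cost is essentially cubic in $(sD)^n$. See [3, 5] for related and later algorithms.

Their method builds exponentially many candidates for $f^\star$, sorts them, and tests real fibers between consecutive candidates. Exponentially many arithmetic operations are natural, since $f^\star$ has exponential algebraic degree [19]. That degree does not tell us how often an algorithm has to branch. Neither do the topological lower bounds of [4, 8], which also charge for arithmetic.

Counting only the tests goes back to Rabin [20]; see also Smale [22]. Rabin's theorem, revisited in [17], says that recognizing an orthant of $\mathbb R^N$ takes $N$ tests. Randomization can lower such counts dramatically [23]. Lower bounds that survive it were obtained by Grigoriev, Karpinski and Smolensky [11]; see also [10].

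In the other direction, Grigoriev [9] showed that $O(N\log(r\delta))$ tests suffice for a set described by $r$ polynomials of degree $\delta\geq2$. Already for $s=0$ and even $D\geq4$, the boundary of $\{f^\star\ge0\}$ has degree $(n+1)(D-1)^n$ [18], so this bound is at least of order $nN\log D$. Bounds independent of the degree, but exponential in $N$, follow from work of Bröcker and of Marshall and Walter [2, 16].

**Main results.** We use sign trees, defined in Section 2.1. The depth of such a tree is its worst-case number of tests. Put
$$
M=\binom{n+D}{n},\qquad N=(s+1)M,\qquad N_0=(s+1)\binom{n+D-1}{n-1}=\frac{nN}{n+D},
$$
and $\Lambda=\lceil\log_2(N+1)\rceil$.

**Theorem 1.1.** *For all $n,D\geq1$ and $s\geq0$, there are deterministic sign trees over $\mathbb Q$, correct on all real inputs, that*

1. *solve Sign, Reached and Bounded together, with depth at most $N+2\Lambda+3$;*
2. *solve Bounded, with depth at most $2N_0+3\Lambda+2$.*

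Call an input *smooth* if $V\neq\varnothing$ and the Jacobian matrix of $\mathbf F$ has rank $s$ at every point of $V$. For $s<n$, smooth inputs satisfy $\mathbf R$.

**Theorem 1.2.** *Let $D\ge4$ be even and $0\le s<n$. A deterministic sign tree solving Sign on all smooth rational inputs has depth at least $(1-56/n)N$. The same holds for trees that make generic choices.*

Generic choices are the kind of randomness used in [13]. The next result allows a constant probability of error.

**Theorem 1.3.** *There is an absolute constant $c>0$ with the following property. Let $D\ge4$ be even and $1\le s<n$. A probabilistic sign tree with error at most $1/3$ has depth at least*

1. *$cN$, if it solves Sign on smooth rational inputs;*
2. *$cN$, if it solves Reached on smooth rational inputs with finite infimum;*
3. *$cN_0$, if it solves Bounded on rational inputs satisfying $\mathbf R$.*

In the range of Theorem 1.2, the deterministic complexity of Sign is therefore $(1+o(1))N$ as $n\to\infty$, uniformly in $s$ and $D$. For a quartic objective and one quartic constraint, it is asymptotic to $n^4/12$.

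The three bounds of Theorem 1.3 are optimal up to absolute constants. In its range, with $n$ fixed, deciding whether the infimum is reached takes $\Theta(D^n)$ tests, whereas deciding boundedness takes $\Theta(D^{n-1})$.

Theorem 1.1 rests on the following statement, in which $N$ is arbitrary.

**Theorem 1.4.** *Let $\mathbb R^N$ be partitioned into $\nu$ semi-algebraic sets defined over $\mathbb Q$. A deterministic sign tree over $\mathbb Q$ of depth at most*
$$N+2\lceil\log_2(N+1)\rceil+\lceil\log_2\nu\rceil$$
*finds the set containing a given point.*

To our knowledge, no bound linear in $N$ and independent of the description of the sets was known. By Rabin's theorem, the term $N$ is optimal. Our trees come from resolution of singularities and approximation, so they do not give a faster algorithm in total operation count.

**Plan of the paper.** Section 2 fixes the model and collects elementary tools. Section 3 describes the algorithm. Section 4 proves the upper bounds from a statement about irreducible varieties, which is established in Section 5. Section 6 proves the lower bounds. The appendix explains why isolating intervals are left out of the specification.

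## 2. Notations and Basic Definitions

We first define the model. The remaining subsections are used only for the lower bounds.

### 2.1. Standard notions

**Sign trees.** An input is identified with its coefficient vector in $\mathbb R^N$. A *sign tree* is a finite ternary tree. Each internal node carries a real polynomial, whose sign at the input selects a child. Each leaf carries an answer. The tree is *over $\mathbb Q$* if its polynomials have rational coefficients.

An algorithm that uses $+,-,\times,\div$ and at most $h$ sign tests unfolds into a tree of depth at most $h$, because $a/b$ and $ab$ have the same sign when $b\neq0$.

**Randomness.** A *probabilistic sign tree* of depth $h$ is a finitely supported distribution on sign trees of depth at most $h$. Its error bound must hold for each admissible input.

A tree *with generic choices* is a tree over $\mathbb Q$ whose tests involve extra variables $\omega$. For each admissible rational input, it must be correct for all rational $\omega$ outside a proper algebraic subset, which may depend on the input.

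For a fixed rational input, the real $\omega$ that cause an error form a semi-algebraic set over $\mathbb Q$ with empty interior. This set contains no point with algebraically independent coordinates. Substituting one such point for $\omega$ gives a deterministic tree that is correct on all admissible rational inputs. Hence the second assertion of Theorem 1.2 follows from the first.

### 2.2. Definitions

Let $D=2k$ with $k\ge2$, and put $\alpha=\lfloor k/2\rfloor$. Vectors in $\mathbb N^n$ are compared coordinatewise. We write $|a|=\sum a_i$, and $\mathbf e_i$ for the unit vectors.

**Grids and Newton polynomials.** Set
$$
G=\{0,\dots,k-1\}^n,\qquad B_a=\prod_{i=1}^n\ \prod_{0\le l<a_i}(X_i-l).
$$
For $p\in\mathbb N^n$, the value $B_a(p)$ is positive if $p\ge a$ and zero otherwise. If $b\le a$, then $B_b$ divides $B_a$, and every monomial of the quotient divides $X^{a-b}$.

**Index sets.** Let $\Delta=\{a\in\mathbb N^n:|a|\le D\}$, which has $M$ elements. Put
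$$
b_0=0,\qquad b_j=\alpha\mathbf e_j+(k-\alpha)\mathbf e_{j+1}\quad(1\le j<n).
$$
For $0\le j<n$, let $E_j$ be the set of $a\in G\cap(b_j+\Delta)$ such that $a\not\ge b_i$ for all $i\in\{1,\dots,n-1\}\setminus\{j\}$. These sets are pairwise disjoint, and $0\in E_0$.

### 2.3. Some useful properties

**Lemma 2.1.** *Each $E_j$ has at least $(1-56/n)M$ elements.*

*Proof.* For $|b|\leq D$, the proportion of $a'\in\Delta$ with $a'\ge b$ is
$$
\prod_{i=0}^{|b|-1}\frac{D-i}{n+D-i}\le\Big(1+\frac nD\Big)^{-|b|}.\tag{1}
$$
If $|b|=k$, this is at most $(1+n/4)^{-2}\le16/n^2$. If $|b|\ge\alpha$, it is at most $D/(\alpha n)\le6/n$.

Suppose that $b_j+a'\notin E_j$. Then $a'$ dominates the positive part of $b-b_j$, where $b$ is some $k\mathbf e_i$, or some $b_i$ with $i\ne0,j$. There are at most $2n$ such vectors $b$. All but at most four have support disjoint from that of $b_j$, and for them the positive part has size $k$. For the others it has size at least $\alpha$. The excluded proportion is thus at most $32/n+24/n$. ∎

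The next lemma turns sign tests into parity tests. It is a form of the leading-monomial argument used in [11] and in the theory of fans [2].

**Lemma 2.2.** *Let $\Gamma$ be a finite set of nonzero polynomials in $\mathbb R[t_1,\dots,t_m,y_1,\dots,y_l]$. There are rational numbers $1<w_1<\dots<w_m<5/4$ and $w'_j>3$ with the following property. For $\sigma\in\{\pm1\}^m$, put*
$$
t_i=\sigma_i\varepsilon^{w_i},\qquad y_j=\varepsilon^{w'_j}.\tag{2}
$$
*For each $g\in\Gamma$ there are $\tau_g\in\{\pm1\}$ and $I_g\subset\{1,\dots,m\}$ such that, for all $\sigma$ and all small $\varepsilon>0$,*
$$\operatorname{sign}g(t,y)=\tau_g\prod_{i\in I_g}\sigma_i .$$
*The points (2) are rational for some arbitrarily small $\varepsilon$.*

*Proof.* Choose the weights outside finitely many hyperplanes, so that the monomials of each $g$ have distinct weights. The monomial of least weight then determines the sign. For rationality, take $\varepsilon$ to be a suitable power of a small rational number. ∎

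Let $E\subset G$ contain $0$. List its elements as $a^1,\dots,a^m=0$, with $|a^i|$ non-increasing. For $p\in G$, let $\iota(p)$ be the least $i$ with $a^i\le p$. Then $\iota(a^i)=i$, and along (2) we have
$$
\sum_i t_iB_{a^i}(p)=\sigma_{\iota(p)}\,\varepsilon^{w_{\iota(p)}}\big(B_{a^{\iota(p)}}(p)+o(1)\big).\tag{3}
$$
For small $\varepsilon$, this number has sign $\sigma_{\iota(p)}$ and absolute value at least $\varepsilon^{5/4}$.

### 2.4. Genericity properties

We use Bertini's theorem in the following form, with all data defined over $\mathbb Q$.

**Lemma 2.3.** *Let $U\subset\mathbb C^n$ be Zariski open, and let $\Xi$ be a finite-dimensional space of polynomials with no common zero in $U$. Let $g_1,\dots,g_s$ be polynomials depending polynomially on parameters $t$. For $(t,\xi_1,\dots,\xi_s)$ outside a hypersurface, where $\xi_j\in\Xi$, the Jacobian matrix of $(g_j+\xi_j)_j$ has rank $s$ at all common zeros in $U$.*

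*Proof.* The map $(x,t,\xi)\mapsto(g_j(x)+\xi_j(x))_j$ is a submersion for $x\in U$. Its zero set is therefore smooth. Apply generic smoothness to the projection of this set onto the parameters $(t,\xi)$. ∎

## 3. Algorithm

This section describes the tree of Theorem 1.4. Its test polynomials are constructed in Sections 4 and 5.

### 3.1. Outline

After resolution of singularities, each set of the partition is locally a union of orthants, up to a subset of smaller dimension. So $N$ tests suffice once a chart containing the input is known. There may be too many charts to identify one, so the algorithm never does. It finds a family of disjoint charts, one of which contains the input, and then uses tests that work on all charts of the family at once.

### 3.2. Specifications

Put $\beta=\lceil\log_2\nu\rceil$ and give the sets of the partition distinct codes in $\{\pm1\}^\beta$. A tree is *coded* if all its leaves have the same depth and each leaf returns the set whose code is formed by the last $\beta$ signs. When these signs form no code, it returns the first set. Two coded trees of equal depth differ only in their test polynomials.

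Let $Y\subset\mathbb C^N$ be a $\mathbb Q$-irreducible variety. A tree is *generically correct on $Y$* if it is correct at all real points of $Y$ outside a proper subvariety defined over $\mathbb Q$.

### 3.3. Subroutines and main algorithm

The algorithm uses a chain of varieties
$$\mathbb C^N=Z_N\supset\dots\supset Z_0\supset Z_{-1}=\varnothing,\qquad \dim Z_d\le d.$$

---

**Locate**$(z)$

1. **Level:** find $d$ with $z\in Z_d\setminus Z_{d-1}$, using $\Lambda$ tests.
2. **Family:** select one of $d+1$ families of disjoint charts, using $\Lambda$ tests.
3. **Orthant:** find the signs of the local boundary equations, using at most $N$ tests.
4. **Label:** read the code of the set containing $z$, using $\beta$ tests.

---

## 4. Proof of correctness

The last three subroutines are provided by the following theorem. We take it for granted here and prove it in Section 5.

**Theorem 4.1.** *For every $\mathbb Q$-irreducible $Y\subset\mathbb C^N$, there is a coded tree over $\mathbb Q$ of depth $\Lambda+N+\beta$ that is generically correct on $Y$.*

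### 4.1. Correctness of Locate

**Proposition 4.2.** *Suppose that every $\mathbb Q$-irreducible $Y\subset\mathbb C^N$ admits a generically correct coded tree over $\mathbb Q$ of depth $h$. Then some tree over $\mathbb Q$ of depth at most $h+\Lambda$ is correct on all of $\mathbb R^N$.*

*Proof.* We build the chain downwards from $Z_N=\mathbb C^N$. Let $Y_1,\dots,Y_l$ be the $d$-dimensional components of $Z_d$. Choose a coded tree for each $Y_i$, correct outside $Y_i'\subsetneq Y_i$, and denote its test at node $v$ by $g_{i,v}$. Choose also a rational polynomial $\gamma_i$ that vanishes on every $Y_j$ with $j\ne i$, but not on $Y_i$.

Let $Z_{d-1}$ be the union of the $Y'_i$, the sets $Y_i\cap\{\gamma_i=0\}$, and the components of $Z_d$ of dimension less than $d$. Its dimension is less than $d$.

Consider the coded tree whose test at $v$ is $\sum_i\gamma_i^2g_{i,v}$. At a real point of $Y_i\setminus Z_{d-1}$, this test has the sign of $g_{i,v}$. The tree is therefore correct at all real points of $Z_d\setminus Z_{d-1}$.

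Membership of a real point in $Z_d$ is decided by testing one sum of squares. Binary search thus implements Level with $\Lambda$ tests. ∎

Theorem 4.1 and Proposition 4.2 prove Theorem 1.4. By the Tarski–Seidenberg theorem, the answers to our three questions partition the inputs into at most eight semi-algebraic sets defined over $\mathbb Q$. This gives Theorem 1.1(1).

### 4.2. Deciding boundedness

*Proof of Theorem 1.1(2).* Polynomials of degree at most $D$, taken modulo $\sum X_i^2-1$, form a space of dimension
$$\binom{n+D-1}{n-1}+\binom{n+D-2}{n-1}.$$
Tuples of $s+1$ such classes form a space of dimension $N'\le\min(N,2N_0)$. By Theorem 1.4, a tree $\mathcal T$ of depth at most $N'+2\Lambda+1$ decides whether the first member of a tuple is negative at some common zero of the others on the unit sphere.

Run $\mathcal T$ on $(f(RX)+T,\mathbf F(RX))$, where $R,T>0$. It decides whether $\mu(R)<-T$, where $\mu(R)$ is the infimum of $f$ on the real points of $V$ of norm $R$. Being semi-algebraic, $\mu$ has a limit in $[-\infty,+\infty]$ as $R\to\infty$. This limit is $-\infty$ exactly when $f^\star=-\infty$. So $\mathcal T$ decides Bounded when $T$ is large and $R$ is large in terms of $T$.

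Each test is now a polynomial in $R,T$ whose coefficients are rational polynomials in the input. Its eventual sign is that of its leading nonzero coefficient for the lexicographic order with $R>T$.

Fix a $\mathbb Q$-irreducible $Y\subset\mathbb C^N$. Replace each test by its first coefficient that does not vanish identically on $Y$, or by $0$ if there is none. The resulting tree is generically correct on $Y$. Pad it to uniform depth and append one constant test encoding the answer. This gives a coded tree of depth $N'+2\Lambda+2$, and Proposition 4.2 applies. ∎

## 5. Proof of Theorem 4.1

Let $d=\dim Y$ and $K=\mathbb Q(Y)$. Fix finitely many rational polynomials whose signs determine the partition. Let $P_1,\dots,P_r\in K^*$ be the restrictions of those that do not vanish identically on $Y$.

We first group the boundary into $d$ smooth divisors, and then group the charts into $d+1$ families. Normal crossing models were used for the related problem of separating semi-algebraic sets in [1].

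**Lemma 5.1.** *There are a smooth projective model $W$ of $K$ over $\mathbb Q$ and smooth divisors $H_1,\dots,H_d$ on $W$, possibly empty or disconnected, whose union $H$ contains all zeros and poles of the $P_l$.*

*Proof.* By Hironaka's theorem [14], there is a smooth projective model on which these zeros and poles lie in a simple normal crossing divisor. Its strata are the irreducible components of the intersections of its components. Blow up the strata of dimension $0$, then the strict transforms of those of dimension $1$, and so on.

In étale local coordinates the divisor is a union of coordinate hyperplanes. There, this sequence of blow-ups is the toric modification given by the barycentric subdivision of an orthant (see [6, §3.3] for star subdivisions). Hence the total transform has simple normal crossings and one component for each original stratum. Two distinct components meet only if their strata are strictly nested.

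Let $H_i$ be the union of the components that come from strata of codimension $i$. These components are disjoint, so $H_i$ is smooth. ∎

If $W(\mathbb R)$ is empty, the real points of $Y$ lie in a proper subvariety and any coded tree will do. Otherwise $W(\mathbb R)$ is a compact manifold of dimension $d$. It lies in the affine open set $W^\circ$ where the sum of the squares of the projective coordinates is nonzero.

The ring $A=\mathbb Q[W^\circ]$ separates real points. By the Stone–Weierstrass theorem, it is dense in the continuous functions on $W(\mathbb R)$. Let $I_i\subset A$ be the ideal of $H_i$.

**Lemma 5.2.** *Each $p\in W(\mathbb R)$ has an open neighbourhood $U_p$ and elements $g_{p,i}\in I_i$, for $1\le i\le d$, such that:*

1. *on $U_p$, every element of $I_i$ is $g_{p,i}$ times a continuous function;*
2. *on $U_p\setminus H$, the signs of the $g_{p,i}$ determine those of the $P_l$.*

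*Proof.* Localize $A$ at the prime ideal of functions vanishing at $p$. This local ring is regular, hence factorial. Since $H_i$ is smooth, the localization of $I_i$ has a generator $g_{p,i}\in I_i$ that is prime or a unit. As $I_i$ is finitely generated, the first assertion holds near $p$.

Each $P_l$ is a unit times a product of integer powers of the $g_{p,i}$. Shrink $U_p$ until these finitely many units have constant sign. ∎

Triangulate $W(\mathbb R)$ so finely that every open vertex star lies in some $U_p$. In the barycentric subdivision, the open stars of the barycentres of the $j$-simplices are pairwise disjoint. Call them family $j$, for $0\le j\le d$. Together the families cover $W(\mathbb R)$.

Take a partition of unity subordinate to this cover, and let $\chi_j$ be the sum of its members in family $j$. The support of $\chi_j$ is a finite union of disjoint compact sets, which we call its *pieces*. Each piece $C$ lies in some $U_{p(C)}$.

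Fix a dense Zariski open subset $W_0\subset W^\circ\setminus H$ that the birational map identifies with an open subset of $Y$. We now construct the subroutines, with tests in $A$, for $z\in W_0(\mathbb R)$.

**Family.** Put $\chi_j=0$ for $d<j<2^\Lambda$, and start with the set of all $2^\Lambda$ indices. Split the current set into halves $J',J''$. Test an element of $A$ that approximates
$$\sum_{j\in J'}\chi_j-\sum_{j\in J''}\chi_j$$
within $2^{-\Lambda-1}$. Keep $J'$ if the test is nonnegative, and $J''$ otherwise.

If the current indices have total mass $\mu$ at $z$, the retained ones have mass at least $(\mu-2^{-\Lambda-1})/2$. After $\Lambda$ tests, one index $j$ remains and $\chi_j(z)\ge2^{-\Lambda-1}>0$. So $z$ lies in a piece of family $j$.

**Orthant.** For each piece $C$ of family $j$, choose $\psi_C\in A$ close to $1$ on $C$ and close to $0$ on the other pieces. Set
$$
g_i=\sum_C\psi_C\,g_{p(C),i}\qquad(1\le i\le d).
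$$
By Lemma 5.2(1), on $C$ we have
$$g_i=g_{p(C),i}\Big(\psi_C+\sum_{C'\ne C}\psi_{C'}h_{C,C',i}\Big),$$
where the $h_{C,C',i}$ are continuous and do not depend on the $\psi$'s. Since $C$ is compact, the bracket is positive once the approximations are close enough. Thus $g_i$ has the sign of $g_{p(C),i}$ on every piece $C$.

Test $g_1,\dots,g_d$, and pad with $N-d$ constant tests.

**Label.** Fix $j$ and the signs just obtained. By Lemma 5.2(2), all points of $C\cap W_0(\mathbb R)$ with these signs belong to the same set of the partition. Assign its code to $C$, or any code if there is no such point.

Each of the $\beta$ code entries is a locally constant $\pm1$-valued function on the union of the pieces. Extend it continuously and approximate it within $1/2$ by an element of $A$. Testing these $\beta$ elements produces the correct code.

Finally, write each test as $a/b$, where $a,b$ are rational polynomials and $b$ is not identically zero on $Y$, and replace it by $ab$. The resulting coded tree is generically correct on $Y$. ∎

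## 6. Complexity lower bounds

Throughout this section $D=2k\ge4$. Constants in estimates as $\varepsilon\to0$ may depend on $n,s,D$.

We perturb a sum of squares that vanishes on a grid. The same grid was used in [7] to bound Carathéodory numbers. Here the multipliers $B_{b_j}$ let the coefficients of the constraints contribute as well.

### 6.1. Deterministic trees

*Proof of Theorem 1.2.* Put $q_i=B_{k\mathbf e_i}$ and $Q=\sum_{i=1}^nq_i^2$. Since the $q_i$ have simple roots, on any fixed compact set we have
$$
Q(x)\ge c'\operatorname{dist}(x,G)^2\quad\text{for some }c'>0.\tag{4}
$$
List $E=E_0\cup\dots\cup E_s$ as $a^1,\dots,a^m$, as in Section 2.3. Define
$$
\delta_j=\sum_{a^i\in E_j}t_i\frac{B_{a^i}}{B_{b_j}},\qquad
u=\sum_{i=1}^mt_iB_{a^i}=\delta_0+\sum_{j=1}^sB_{b_j}\delta_j .
$$
Each $\delta_j$ has degree at most $D$. Consider the inputs
$$
f=Q+\eta\sum_{j=1}^sB_{b_j}q_j+\delta_0+\xi_0,\qquad f_j=\eta q_j-\delta_j+\xi_j\quad(1\le j\le s).
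$$
Here the $\xi_j$ are arbitrary polynomials of degree at most $D$, whose coefficients are the parameters $y$. The rational number $\eta>0$ is fixed so small that $Q+\eta\sum B_{b_j}q_j$ has a positive definite leading form.

Take a tree of depth $h$ that solves Sign. Apply Lemma 2.2 to its nonzero tests, written in terms of $(t,y)$, and to an equation of the hypersurface of Lemma 2.3 for $U=\mathbb C^n$. We claim that, along (2),
$$
f^\star=\min_{p\in G}u(p)+O(\varepsilon^2).\tag{5}
$$

Outside a fixed ball, $f>1$. At real points of $V$ inside the ball, the constraints give $f=Q+u+O(\varepsilon^3)$. Let $x$ be such a point, at distance $\varrho$ from a nearest $p\in G$. By (4),
$$
f(x)\ge c'\varrho^2+u(p)-O(\varepsilon\varrho)-O(\varepsilon^3)\ge u(p)-O(\varepsilon^2).
$$
Conversely, for each $p\in G$ the implicit function theorem in $X_1,\dots,X_s$ gives a real point of $V$ within $O(\varepsilon)$ of $p$. There $f=u(p)+O(\varepsilon^2)$. This proves (5) and shows that $V\neq\varnothing$.

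For a suitable small $\varepsilon$ we thus obtain $2^m$ smooth rational inputs. By (3) and (5), $f^\star\ge0$ holds only for $\sigma=(1,\dots,1)$.

The path followed by that input imposes at most $h$ linear conditions over $\mathbb F_2$ on $\sigma$. If $h<m$, another $\sigma$ follows the same path and receives the wrong answer. Hence $h\ge m$, and $m\ge(1-56/n)N$ by Lemma 2.1. ∎

### 6.2. Encoding set disjointness

The preceding inputs are easy for probabilistic trees, since a few random parities recognize $(1,\dots,1)$. We now let one sign vector choose the grid points near which $V$ has real points, and a second one choose the sign of $f$ there.

In this subsection $1\le s\le n$. Fix $\kappa\in\{k,\alpha\}$; the value $\alpha$ will serve for Reached. Give weight $1$ to $X_1,\dots,X_{n-1}$ and weight $k/\kappa\le3$ to $X_n$. Let $\mathcal P$ be the space of polynomials of weighted degree at most $D$, and let $\mathfrak m=\langle X_1,\dots,X_n\rangle$.

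Keep $q_i$ for $i<n$, and now put $q_n=B_{\kappa\mathbf e_n}$. Then $Q=\sum q_i^2$ lies in $\mathcal P$, and (4) holds for the grid $G'=\{p\in G:p_n<\kappa\}$.

Let $r=\lfloor(s-1)/2\rfloor$. For $1\le j\le r$, the last coordinate of $b_j$ is zero. For $0\le j\le r$, let $E'_j$ consist of the points $b_j+a'\in E_j\cap G'$ such that

- $X^{a'}\in\mathcal P$, and
- if $j\ge1$, then $a'$ has a nonzero coordinate outside $\{j,j+1\}$.

List $E'=\bigcup E'_j$ as $a^1,\dots,a^m=0$ and define $\iota$ as in Section 2.3.

**Lemma 6.1.** *There is an absolute constant $c_0>0$ such that $m\ge c_0N$.*

*Proof.* Replacing $a'_n$ by $\lfloor a'_n/3\rfloor$ is at most three-to-one on $\Delta$. Hence at least $M/3$ monomials lie in $\mathcal P$. From these we remove:

- at most $56M/n$ with $b_j+a'\notin E_j$, by Lemma 2.1;
- at most $6M/n$ with $a'_n\ge\kappa$, by (1);
- if $j\ge1$, the $\binom{D+2}{2}\le3M/n$ supported on $\{j,j+1\}$.

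For $n\ge390$ this leaves $|E'_j|\ge M/6$. Since $r+1\ge(s+1)/3$, we get $m\ge N/18$.

For every $n$, the set $E'_0$ contains all $a$ with $|a|<\alpha$. Their number is
$$M\prod_{i=1}^n\frac{\alpha-1+i}{D+i}\ge7^{-n}M.$$
As $s\le n$, this settles the case $n<390$. ∎

Put $\ell=X_1+\dots+X_n$. Let $\widetilde B_a=\ell B_a$ if $a$ has at most one nonzero coordinate, and $\widetilde B_a=B_a$ otherwise. Then $\widetilde B_0=\ell$, and $\widetilde B_a\in\mathfrak m^2$ for $a\ne0$. Since $\ell\geq1$ on $G'\setminus\{0\}$, the conclusions drawn from (3) remain true there with $\widetilde B$ in place of $B$.

Take two parameter vectors $t,t'$. Grouping terms according to the sets $E'_j$, write
$$
u=\sum_it_i\widetilde B_{a^i}=\delta_0+\sum_{j=1}^rB_{b_j}\delta_j,\qquad
v=\sum_it'_i\widetilde B_{a^i}=\delta'_0+\sum_{j=1}^rB_{b_j}\delta'_j .
$$
All $\delta_j$ and $\delta'_j$ lie in $\mathcal P\cap\mathfrak m$. Let $\xi_1,\dots,\xi_s$ range over $\Xi=\mathcal P\cap\mathfrak m^2$, with coefficients $y$. Define elements of $\mathcal P$ by
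$$
\begin{aligned}
f_{2j-1}&=\eta q_{2j-1}-\delta_j+\xi_{2j-1}&&(1\le j\le r),\\
f_{2j}&=\eta q_{2j}-\delta'_j+\xi_{2j}&&(1\le j\le r),\\
f_{s-1}&=\eta q_{s-1}+\xi_{s-1}&&(\text{if $s$ is even}),\\
f_s&=Q+\delta_0+\eta\sum_{j=1}^rB_{b_j}q_{2j-1}+\xi_s,\\
f&=\delta'_0+\eta\sum_{j=1}^rB_{b_j}q_{2j}.
\end{aligned}\tag{6}
$$
Fix the rational $\eta>0$ so small that, when $t=y=0$, the part of $f_s$ of weighted degree $D$ is positive definite.

Let $(t,t',y)$ follow (2) with $2m$ signs $(\sigma,\sigma')$, where we fix $\sigma_m=-1$ and $\sigma'_m=1$. Say that $\sigma$ and $\sigma'$ *meet* if $\sigma_i=\sigma'_i=-1$ for some $i$.

**Proposition 6.2.** *For small $\varepsilon$, the set $V\cap\mathbb R^n$ is compact and contains $0$, the Jacobian matrix of $\mathbf F$ has rank $s$ at $0$, and $f(0)=0$. Moreover:*

1. *Every real point $x$ of $V$ is within $O(\varepsilon^{1/2})$ of some $p\in G'$.*
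2. *If this $p$ is nonzero, then $\sigma_{\iota(p)}=-1$ and $f(x)$ has sign $\sigma'_{\iota(p)}$.*
3. *If this $p$ is zero and $x\ne0$, then $f(x)>0$.*
4. *If $p\in G'\setminus\{0\}$ and $\sigma_{\iota(p)}=-1$, then $V$ has a real point near $p$.*

*Consequently, $f^\star<0$ if $\sigma$ and $\sigma'$ meet. Otherwise $f^\star=0$ and the origin is the only minimizer.*

*Proof.* The weighted leading part of $f_s$ confines the real points to a fixed compact set. All polynomials in (6) vanish at $0$. There we have
$$
df_j=\eta q_j'(0)\,dX_j+O(\varepsilon)\quad(j<s),\qquad df_s=t_m\,d\ell.\tag{7}
$$
These forms are independent because $s\le n$.

On the zero set of $f_1,\dots,f_{s-1}$,
$$
f_s=Q+u+\rho,\qquad f=v+\rho',\tag{8}
$$
where $\rho,\rho'\in\mathfrak m^2$ have coefficients $O(\varepsilon^3)$.

*Assertion 1.* By (8), $Q(x)=O(\varepsilon)$. Apply (4).

*Assertion 2.* We have
$$-Q(x)=u(p)+O(\varepsilon^{3/2}),\qquad f(x)=v(p)+O(\varepsilon^{3/2}).$$
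Both $|u(p)|$ and $|v(p)|$ are at least $\varepsilon^{5/4}$. Since $Q\geq0$, the assertion follows from (3).

*Assertion 3.* Near the origin, $f_s(x)=0$ gives
$$|t_m|\,\ell(x)=Q(x)+O(\varepsilon\|x\|^2)\ge\tfrac12c'\|x\|^2.$$
As $t'_m/|t_m|\ge\varepsilon^{1/4}$, we obtain
$$
f(x)=t'_m\ell(x)+O(\varepsilon\|x\|^2)\ge\big(\tfrac12c'\varepsilon^{1/4}-O(\varepsilon)\big)\|x\|^2>0.
$$

*Assertion 4.* Near $p$, the equations $f_1=\dots=f_{s-1}=0$ define a graph over a small fixed closed ball centred at $(p_s,\dots,p_n)$. On this graph, $x_j=p_j+O(\varepsilon)$ for $j<s$. Above the centre, (8) gives $f_s=u(p)+O(\varepsilon^2)<0$. Above the boundary, $f_s>0$. So $f_s$ vanishes somewhere on the graph.

The final statement follows from the four assertions and $\iota(a^i)=i$. ∎

### 6.3. Probabilistic trees

We use the theorem of Kalyanasundaram and Schnitger [15]; see also Razborov [21]. There is an absolute $c_1>0$ such that any public-coin protocol deciding whether two subsets of an $L$-element set intersect, with error at most $1/3$, exchanges at least $c_1L$ bits.

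*Proof of Theorem 1.3.* In each case we use a family of inputs depending affinely on $(t,t',y)$. Given a probabilistic tree of depth $h$, substitute this family into the tests of all trees in its support. Apply Lemma 2.2 to the nonzero polynomials obtained, and to an equation of the hypersurface supplied by Lemma 2.3.

Each test is then either identically zero or, up to a fixed sign, a product of some $\sigma_i$ and some $\sigma'_i$. Two players holding $\sigma$ and $\sigma'$ can evaluate it by exchanging two bits. Suppose that the answer tells whether $\sigma$ and $\sigma'$ meet, and that $L$ indices are left free. Then
$$2h\ge c_1L.\tag{9}$$

**Case 1: Sign.** Use (6) with $\kappa=k$. The only common zero of $\Xi$ is the origin. By Lemma 2.3 and (7), the inputs are smooth. Proposition 6.2 gives (9) with $L=m-1\ge c_0N-1$.

**Case 2: Reached.** Use (6) with $\kappa=\alpha$. Put $\lambda=X_1+\dots+X_{n-1}$, and compose every polynomial with
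$$
\varphi(x)=\big(x_1,\dots,x_{n-1},\ \lambda(x)\,x_n-1\big).
$$
Since $X_n$ has weight at least $2$, the composed polynomials have degree at most $D$. The complex image of $\varphi$ omits the origin, and its real image contains all real points with $\lambda\ne0$. The space $\Xi$ contains every $X_i^2$, so $\Xi\circ\varphi$ has no common zero. Lemma 2.3 therefore applies with $U=\mathbb C^n$.

Fix $\sigma_i=\sigma'_i=1$ whenever $a^i$ is a nonzero multiple of $\mathbf e_n$. At least $m-\alpha$ indices remain free.

By (7) and $s<n$, the tangent space of $V$ at $0$ contains a real vector close to $\mathbf e_{n-1}-\mathbf e_n$. Hence $0$ is a limit of real points of $V$ with $\lambda\neq0$. In particular, the new feasible set is nonempty. The new inputs are thus smooth, and their infimum is finite because $V\cap\mathbb R^n$ is compact.

If $\sigma$ and $\sigma'$ do not meet, the new objective is positive on the new feasible set and takes arbitrarily small values. Its infimum is $0$ and is not reached.

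If they meet, let $x$ minimize $f$ on $V\cap\mathbb R^n$. Then $f(x)<0$, so $x$ is near a grid point $p\neq0$ with $\sigma_{\iota(p)}=\sigma'_{\iota(p)}=-1$. The signs we fixed exclude the points $p$ on the $X_n$-axis. Hence $\lambda(x)\ne0$, the point $x$ lies in $\varphi(\mathbb R^n)$, and the new infimum is reached.

This gives (9) with $L\ge m-\alpha\ge c_0N-\sqrt N$.

**Case 3: Bounded.** Use (6) in $n-1$ variables with $\kappa=k$, which is allowed since $s\le n-1$. Homogenize every polynomial to degree $D$ using $X_n$.

The common zeros of the homogenized space $\Xi$ form the $X_n$-axis. Lemma 2.3 applies off this axis, and (7) applies at its nonzero points. So the constraints define a cone of dimension $n-s\geq1$, with Jacobian rank $s$ away from its vertex. A generically reduced complete intersection is reduced, so $\mathbf R$ holds.

The leading form of $f_s$ is positive definite. Hence the vertex is the only real point of the cone with $X_n=0$. Since $D$ is even, the new objective is nonnegative on the real cone when $\sigma$ and $\sigma'$ do not meet. When they meet, it takes a negative value and is unbounded below by scaling. Lemma 6.1 in $n-1$ variables gives (9) with $L\ge c_0N_0-1$.

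These estimates prove the theorem when $N$, or $N_0$ in Case 3, exceeds an absolute constant. In the remaining cases $h\ge1$, because both answers occur among the admissible inputs. Decreasing $c$ completes the proof. ∎

## Appendix A. An example on isolating intervals

The output in [13] also contains a polynomial vanishing at $f^\star$ and an isolating interval. Already for $n=2$, $s=1$ and $D=4$, no deterministic algorithm using $+,-,\times,\div$ produces these with a number of sign tests independent of the coefficients.

Take $f=X_1$ and $f_1=(X_1^2-a)^2-b$, with rational $a>0$ and $0<b<a^2$. The input is smooth and $f^\star=-\sqrt{a+\sqrt b}$. In a finite tree, all inputs in some rectangle $a\in J$, $0<b<b_0$ reach the same leaf. The outputs there are rational functions of $a$ and $b$.

The returned polynomial must be a multiple of $(T^2-a)^2-b$, which is irreducible over $\mathbb R(a,b)$. So the right endpoint of the interval lies between $-\sqrt{a+\sqrt b}$ and $-\sqrt{a-\sqrt b}$. As $b\to0$, it tends to $-\sqrt a$. This is impossible, because the limit would be a rational function of $a$.
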